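# Subspace Approximation in General Norms: Cotype and a Sharp Factor of Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in $\mathbb{R}^d$ and a norm, the subspace approximation problem asks for a linear subspace of dimension $j$ that minimizes the sum of the distances to the points. More generally, one minimizes the $\ell_q$-norm of the distances, for a fixed $1\le q<\infty$. Approximation schemes were known for the Euclidean norm and for some $\ell_p$-norms. We study arbitrary norms, given by an evaluation oracle. Our algorithms are randomized, and our results are:

- A $(3+\epsilon)$-approximation for every norm, in time $f(j,\epsilon)$ times a polynomial in the input size.
- A matching lower bound. For $\ell_\infty$-distances, every $\epsilon>0$ and every sufficiently large constant $j$, a $(3-\epsilon)$-approximation is NP-hard. This remains true if the returned dimension may be any fixed power of $j$.
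- A $(1+\epsilon)$-approximation in time $2^{\mathrm{poly}(j/\epsilon)}$ times a polynomial in every fixed Banach space of nontrivial type. This covers the $\ell_p$-norms and the Schatten $p$-norms for every fixed $1<p<\infty$.
- A dichotomy. Assume that NP does not have randomized quasi-polynomial time algorithms. Then the norms that are finitely representable in a Banach space have a quasi-polynomial time approximation scheme for every fixed $j$ if and only if that space has finite cotype.

## 1 Introduction

Fitting a low-dimensional subspace to a set of points requires a way to measure the distance from a point to the subspace. The Euclidean distance is the best understood choice, but the data often suggest another one. The $\ell_1$-distance tolerates a few corrupted coordinates, and the $\ell_\infty$-distance controls every coordinate. When the points are matrices, the trace norm and the spectral norm play these roles.

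Feldman, Monemizadeh, Sohler and Woodruff [12] considered the $F_q(\ell_p)$-subspace approximation problem, in which the $q$th powers of the $\ell_p$-distances are summed. For the sum of Euclidean distances they gave a $(1+\epsilon)$-approximation in time $nd\cdot\mathrm{poly}(j/\epsilon)+(n+d)2^{\mathrm{poly}(j/\epsilon)}$. They deferred other measures to a full version. Their proof uses orthogonal projections and rotations, which a general norm does not have.

This raises two questions. Which property of a norm makes an approximation scheme possible? What is the best ratio when that property fails? For fixed $j$, and up to the difference between polynomial and quasi-polynomial time, we show that the property is *finite cotype*. When it fails, the best ratio tends to $3$ as $j$ grows.

**Results and relation to previous work.** Ratios refer to the $\ell_q$-norm of the distances, so they should be raised to the power $q$ for the sum of $q$th powers. The input size is denoted by $L$.

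- *Approximation schemes (Theorems 4.1 and 6.1).* In a space of nontrivial type we find a $(1+\epsilon)$-approximation in time $2^{\mathrm{poly}(j/\epsilon)}\mathrm{poly}(L)$. Such running times were known for Euclidean distances [22, 12, 8]. Work on other distances has concentrated on $F_p(\ell_p)$, which is entrywise $\ell_p$ low-rank approximation. For $1\le p<2$, Ban et al. [4] need time $n^{\mathrm{poly}(j/\epsilon)}$ and polynomially bounded entries, while Mahankali and Woodruff [17] obtain fixed-parameter time with dimension $3j$. For even $p$, Anderson, Bakshi and Hopkins [2] need time $(nd2^b)^{\mathrm{poly}(j/\epsilon)}$ on $b$-bit entries. Our scheme covers $F_q(\ell_p)$ for all $1<p<\infty$ and $1\le q<\infty$, without extra dimensions. For $\ell_1$ and the trace norm it takes time $d^{\mathrm{poly}(j/\epsilon)}\mathrm{poly}(L)$. In any space of finite cotype it takes quasi-polynomial time for fixed $j$ and $\epsilon$.

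- *Arbitrary norms (Theorem 4.1).* With a larger sample, the same algorithm gives a $(3+\epsilon)$-approximation in every norm. Its running time is then doubly exponential in $j$. To our knowledge, the previous guarantees for arbitrary norms grow with $j$, like the factor $j+1$ from the maximum-volume argument of [7]. The ratio $3+\epsilon$ appears in [4] for entrywise $\ell_p$ with finite $p>2$.

- *Hardness (Theorem 5.1).* For $\ell_\infty$-distances, no ratio below $3$ is attainable for all constant $j$ unless $\mathrm{P}=\mathrm{NP}$. The closest result is due to Cohen-Addad, Karthik and Lee [9], who used graph coloring to prove hardness $2-\epsilon$ for continuous $k$-median in $\ell_\infty$. Gillis and Shitov [13] proved that exact rank-one approximation in the entrywise maximum norm is NP-hard.

- *The dichotomy (Theorem 6.1).* By the Maurey–Pisier theorem [18], every Banach space is covered either by our scheme or by our lower bound. Type and cotype were linked to the approximability of a different problem, quadratic maximization, in [5].

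We do not treat $q=\infty$, and we do not determine the best ratio for individual small values of $j$. We also leave open whether finite cotype always permits polynomial time.

**Techniques.** The problem becomes a convex regression once we know the coefficients of each point in a basis of the unknown subspace. As in the guessing approach of [4], we enumerate these coefficients for a small sample. The main issue is whether the solution for the sample is good for the remaining points. The triangle inequality shows that it loses a factor of about $3$ at most.

To remove this loss, we solve the regression on *every subset* of the sample and average the solutions. This is a form of bagging [6]. Its stability was studied by Soloff, Barber and Willett [23], and the passage from stability to generalization is standard [21]. For a convex loss, the resulting error is bounded by a Rademacher average in the dual norm. Type and cotype control this average.

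For the lower bound, we start with a matrix of signs and multiply some of its entries by $3$. An approximation with error noticeably below $3$ must have the correct sign, with a margin, at all these entries. A coloring of the input graph gives a low-rank approximation with error close to $1$. If the graph has no large independent set, the correct signs force a large Hadamard pattern into the approximation, and this requires large rank.

### 1.1 Preliminaries

Let $X=(\mathbb{R}^d,\|\cdot\|)$, with dual norm $\|\cdot\|_*$. A *$j$-subspace* is a linear subspace of dimension at most $j$, where $j\ge1$. Fix $1\le q<\infty$; hidden constants may depend on $q$. For $P=\{p_1,\dots,p_n\}$ and a subspace $C$, let

$$\mathrm{dist}(p,C)=\min_{c\in C}\|p-c\|,\qquad \mathrm{cost}(P,C)=\Big(\sum_{i}\mathrm{dist}(p_i,C)^q\Big)^{1/q}.$$

Let $\mathrm{Opt}$ be the smallest cost of a $j$-subspace. We assume $\mathrm{Opt}>0$, since Gaussian elimination solves the other case. We fix an optimal subspace $C^*$, and for each $x$ a nearest point $x^*\in C^*$. For $h=(h_1,\dots,h_j)\in X^j$ and $u\in\mathbb{R}^j$ we write $hu=\sum_l u_lh_l$.

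DEFINITION 1.1. *For independent uniform signs $\xi_1,\dots,\xi_s$, let*

$$\rho_s(X)=\sup_{\|\varphi_1\|_*,\dots,\|\varphi_s\|_*\le1}\ \mathbf{E}\,\Big\|\frac1s\sum_{i=1}^s\xi_i\varphi_i\Big\|_*.$$

The points are rational, with total bit length at most $L$. The norm is given by an oracle that evaluates it to any requested precision, and it satisfies $2^{-L}\|x\|_2\le\|x\|\le2^L\|x\|_2$.

Our numerical subroutines are convex minimization and ellipsoidal rounding. Both run in deterministic polynomial time to accuracy $2^{-\mathrm{poly}(L,1/\epsilon)}$ [14], and we describe them as exact. This is harmless for two reasons. We use a minimizer only through its feasibility and its objective value. Moreover, $\mathrm{Opt}$ and every nonzero distance from an input point to a span of input points are at least $2^{-\mathrm{poly}(L)}$.

## 2 Importance Sampling in an Arbitrary Norm

In this section we replace $P$ by a distribution in which no point is much more expensive than the average. The arguments adapt known Euclidean techniques, with the Hahn–Banach theorem in place of orthogonality. The first lemma follows [22].

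LEMMA 2.1. *In time $2^{O(j)}\mathrm{poly}(L)$ one can find, with probability at least $0.99$, a $j$-subspace of cost at most $9^j\,\mathrm{Opt}$.*

*Proof.* Let $E_0=\{0\}$. For $t<j$, obtain $E_{t+1}$ by adding to $E_t$ a point $p\in P$ chosen with probability proportional to $\mathrm{dist}(p,E_t)^q$. Let $\mathrm{Opt}_t$ be the smallest cost of a $j$-subspace containing $E_t$. We claim that $\mathrm{Opt}_{t+1}\le9\,\mathrm{Opt}_t$ with conditional probability at least $1/2$.

Work in the quotient $X/E_t$, with norm $|\cdot|$, and let $C$ be an optimal $(j-t)$-subspace there. Put $A=(\sum_i|p_i|^q)^{1/q}$ and $\theta=2\,\mathrm{Opt}_t/A$. If $\theta\ge1/2$, then $\mathrm{Opt}_{t+1}\le A\le4\,\mathrm{Opt}_t$. So assume $\theta<1/2$.

By Markov's inequality, $\mathrm{dist}(p,C)\le\theta|p|$ with probability at least $1/2$. In this event, a point $c\in C$ nearest to $p$ has $|c|\ge|p|/2$. Choose a functional $\varphi$ of norm $1/|c|$ with $\varphi(c)=1$, and let $Tx=x+\varphi(x)(p-c)$. Then $p\in T(C)$, and $|Tx-x|\le2\theta|x|$ for all $x$. A point of $C$ nearest to $p_i$ has norm at most $2|p_i|$. Hence

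$$\mathrm{dist}(p_i,T(C))\le\mathrm{dist}(p_i,C)+4\theta|p_i|,$$

and so $\mathrm{Opt}_{t+1}\le\mathrm{Opt}_t+4\theta A=9\,\mathrm{Opt}_t$.

It follows that $E_j$ has the required cost with probability at least $2^{-j}$. We return the best of $5\cdot2^j$ trials. □

DEFINITION 2.1. *A finitely supported distribution $\mu$ on $X$ is* $\Lambda$-balanced *if, for every $j$-subspace $C$,*

$$\mathbf{E}_{x\sim\mu}\,\mathrm{dist}(x,C)^q=\mathrm{cost}(P,C)^q,$$

*and $\mathrm{dist}(x,C)\le\Lambda\cdot\mathrm{cost}(P,C)$ for every $x$ in the support of $\mu$.*

For such a distribution, a set $\mathcal{B}$ with $\mu(\mathcal{B})\le(\eta/\Lambda)^q$ can be ignored. Indeed, Minkowski's inequality gives, for every $j$-subspace $C$,

$$(1-\eta)\,\mathrm{cost}(P,C)\le\big(\mathbf{E}\,[\mathbf{1}_{x\notin\mathcal{B}}\,\mathrm{dist}(x,C)^q]\big)^{1/q}.\tag{2.1}$$

The next lemma is a sensitivity bound in the style of [25].

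LEMMA 2.2. *Given a $j$-subspace $C_0$ of cost $R\le\alpha\,\mathrm{Opt}$, a $4\alpha j$-balanced distribution can be computed in polynomial time.*

*Proof.* Let $b_i\in C_0$ be nearest to $p_i$, and let $r_i=\|p_i-b_i\|$. As $\varphi$ ranges over the linear functionals, the vectors $(\varphi(b_i))_{i\le n}$ form a subspace $W\subseteq\ell_q^n$ of dimension at most $j$. Compute

$$\tau_i=\max\{w_i: w\in W,\ \|w\|_q\le1\}.$$

The space $W$ has an Auerbach basis. This is a basis of unit vectors $w^t$ in which every vector of the unit ball has coefficients in $[-1,1]$. Thus $\tau_i\le\sum_t|w^t_i|$, and $\|\tau\|_q\le j$.

Fix a $j$-subspace $C$ and an index $i$. There is a functional $\varphi$ of norm at most $1$ that vanishes on $C$ and has $\varphi(b_i)=\mathrm{dist}(b_i,C)$. Since $|\varphi(b_l)|\le\mathrm{dist}(p_l,C)+r_l$ for all $l$, we get

$$\mathrm{dist}(b_i,C)\le\tau_i\,(\mathrm{cost}(P,C)+R).$$

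Also $R\le\alpha\,\mathrm{cost}(P,C)$. Therefore $\mathrm{dist}(p_i,C)\le\lambda_i\,\mathrm{cost}(P,C)$, where $\lambda_i=2\alpha(\tau_i+r_i/R)$. Note that $\|\lambda\|_q\le4\alpha j$, and that $\lambda_i=0$ only if $p_i=0$. For each $i$ with $\lambda_i>0$, let $\mu$ give probability $(\lambda_i/\|\lambda\|_q)^q$ to the point $p_i\|\lambda\|_q/\lambda_i$. Both conditions of Definition 2.1 follow. □

We also need a sampled version of a barycentric spanner [3].

LEMMA 2.3. *Let $v$ be a finitely supported random vector in a $j$-subspace. Let $v_1,\dots,v_m$ be independent copies, where $m\ge100j/\delta$. With probability at least $0.99$ there is a set $I\subseteq[m]$ with $|I|\le j$ such that*

$$\mathbf{Pr}_v\Big[v\notin\Big\{\sum_{l\in I}u_lv_l:|u_l|\le1\Big\}\Big]\le\delta.$$

*Proof.* From a family of vectors, select a basis of their span that has maximum volume. To break ties, give the vectors independent uniform priorities in $[0,1]$ and compare the sums of priorities. By Cramer's rule, each vector of the family has coefficients in $[-1,1]$ in the selected basis.

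Let $I$ be selected from $v_1,\dots,v_m$. By symmetry, $v$ belongs to the basis selected from $v_1,\dots,v_m,v$ with probability at most $j/(m+1)$. When it does not, that basis is again $I$. So the displayed probability has expectation at most $\delta/100$, and Markov's inequality applies. □

THEOREM 2.1. *In time $2^{O(j^2)}\mathrm{poly}(L)$ one can compute, with probability at least $0.98$, a $24j^2$-balanced distribution and a number $R$ with $\mathrm{Opt}\le R\le6j\,\mathrm{Opt}$.*

*Proof.* Lemmas 2.1 and 2.2 give a $\Lambda_0$-balanced distribution $\mu_0$, where $\Lambda_0=4j9^j$. Let $w(x)=\|x-x^*\|+\mathrm{Opt}$. Draw $m=\lceil100j(2\Lambda_0)^q\rceil$ points $x_l$ from $\mu_0$, and apply Lemma 2.3 to $v=x^*/w(x)$.

Outside a set of measure at most $(2\Lambda_0)^{-q}$, we have

$$x^*=\sum_{l\in I}u_l\frac{w(x)}{w(x_l)}\,x_l^*,\qquad|u_l|\le1.$$

Replacing $x_l^*$ by $x_l$ changes each term by at most $w(x)$. So $C=\mathrm{Span}\{x_l:l\in I\}$ satisfies $\mathrm{dist}(x,C)\le\|x-x^*\|+jw(x)$ for these $x$. By (2.1),

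$$\mathrm{cost}(P,C)\le2(2j+1)\mathrm{Opt}\le6j\,\mathrm{Opt}.$$

We try all $2^{O(j^2)}$ sets of at most $j$ sample points and let $R$ be the smallest cost of their spans. We then apply Lemma 2.2 with $\alpha=6j$. □

## 3 Regression by Averaging over Subsamples

In this section we solve the convex problem that arises once the coefficients are known. Fix $\Lambda\ge1$ and let

$$\mathcal{H}=\{h\in X^j:\|h_l\|\le\Lambda\text{ for all }l\},\qquad B=5j\Lambda.$$

Let $(u,z)$ be a finitely supported random pair with $u\in[-2,2]^j$, $z\in X$ and $\|z\|\le3j\Lambda$. Then $\|z-hu\|\le B$ for every $h\in\mathcal{H}$. We wish to minimize the convex function

$$\mathrm{err}(h)=\big(\mathbf{E}\|z-hu\|^q\big)^{1/q}.$$

> **AVERAGE** $\big((u^1,z^1),\dots,(u^s,z^s)\big)$
>
> 1. For each $T\subseteq[s]$, compute a minimizer $h(T)\in\mathcal{H}$ of $\sum_{i\in T}\|z^i-hu^i\|^q$. Use a deterministic routine that sees only the pairs in $T$.
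> 2. Return $\bar h=2^{-s}\sum_{T\subseteq[s]}h(T)$.

THEOREM 3.1. *Let $\bar h$ be the output of* AVERAGE *on $s$ independent copies of $(u,z)$. Let $h^*\in\mathcal{H}$ and $0<\eta<1$.*

*(a) If $\rho_{s+1}(X)\le(\eta/(2B))^q$, then $\mathbf{E}\,\mathrm{err}(\bar h)\le\mathrm{err}(h^*)+\eta$.*

*(b) Let $\gamma=\eta/(3B)$. If $s\ge4\lceil4/\gamma\rceil^j\gamma^{-2q}$, then $\mathbf{E}\,\mathrm{err}(\bar h)\le3\,\mathrm{err}(h^*)+\eta$ for every norm.*

*Proof.* **(a)** Draw $s+1$ independent pairs and let $f_i(h)=\|z^i-hu^i\|^q$. For uniform signs $\xi\in\{\pm1\}^{s+1}$, define

$$W=h(\{i:\xi_i=1\}),\qquad W^{i,\pm}=\mathbf{E}_\xi[W\mid\xi_i=\pm1].$$

The vector $W^{i,-}$ is the output of AVERAGE on all pairs other than the $i$th. It is independent of that pair, so

$$\mathbf{E}\,f_i(W^{i,-})=\mathbf{E}\,\mathrm{err}(\bar h)^q.\tag{3.1}$$

Now fix the pairs. By convexity of $f_i$ and optimality of $W$,

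$$\sum_if_i(W^{i,+})\le2\,\mathbf{E}_\xi\sum_{i:\xi_i=1}f_i(W)\le2\,\mathbf{E}_\xi\sum_{i:\xi_i=1}f_i(h^*)=\sum_if_i(h^*).\tag{3.2}$$

It remains to compare $W^{i,+}$ with $W^{i,-}$. Their difference is $2\,\mathbf{E}_\xi[\xi_iW]$. Fix $l\in[j]$, and for each $i$ choose a functional $\varphi_i$ of norm $1$ that attains the norm of $W^{i,+}_l-W^{i,-}_l$. These functionals do not depend on $\xi$, and $\|W_l\|\le\Lambda$. Hence

$$\sum_i\|W_l^{i,+}-W_l^{i,-}\|=2\,\mathbf{E}_\xi\Big[\Big(\sum_i\xi_i\varphi_i\Big)(W_l)\Big]\le2\Lambda(s+1)\rho_{s+1}(X).$$

On $\mathcal{H}$ we have $|f_i(h)-f_i(h')|\le2qB^{q-1}\sum_l\|h_l-h_l'\|$. Therefore

$$\frac1{s+1}\sum_i\big|f_i(W^{i,+})-f_i(W^{i,-})\big|\le qB^q\rho_{s+1}(X).\tag{3.3}$$

Taking expectations over the pairs and combining (3.1)–(3.3) gives

$$\mathbf{E}\,\mathrm{err}(\bar h)^q\le\mathrm{err}(h^*)^q+qB^q\rho_{s+1}(X).$$

Part (a) follows from Jensen's inequality and $q^{1/q}\le2$.

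**(b)** Fix $T$, and let $N(u)=\|(h(T)-h^*)u\|$. On $[-2,2]^j$, this function takes values in $[0,B]$ and is $B$-Lipschitz for $\|\cdot\|_\infty$. By Minkowski's inequality,

$$\mathrm{err}(h(T))\le\mathrm{err}(h^*)+(\mathbf{E}_uN(u)^q)^{1/q}.\tag{3.4}$$

Suppose $|T|\ge s/4$. The triangle inequality and optimality of $h(T)$ give

$$\Big(\frac1{|T|}\sum_{i\in T}N(u^i)^q\Big)^{1/q}\le2\Big(\frac1{|T|}\sum_{i\in T}\|z^i-h^*u^i\|^q\Big)^{1/q}.\tag{3.5}$$

The right side has expectation at most $2\,\mathrm{err}(h^*)$.

Divide $[-2,2]^j$ into $M=\lceil4/\gamma\rceil^j$ cubes of side at most $\gamma$. Let $\Delta$ be the total variation distance between the distribution of the cube containing $u$ and its empirical distribution on $T$. Bounding the variance of each frequency and applying Cauchy–Schwarz gives $\mathbf{E}\Delta\le\sqrt{M/|T|}\le\gamma^q$.

We can couple $u$ with a uniformly chosen $u^i$, $i\in T$, so that they share a cube with probability $1-\Delta$. Thus $(\mathbf{E}_uN(u)^q)^{1/q}$ exceeds the left side of (3.5) by at most $B(\gamma+\Delta^{1/q})$. It follows that

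$$\mathbf{E}\,\mathrm{err}(h(T))\le3\,\mathrm{err}(h^*)+2B\gamma.$$

By Chebyshev's inequality, at most a fraction $4/s\le\gamma$ of the sets $T$ have $|T|<s/4$. For these sets, (3.4) is at most $\mathrm{err}(h^*)+B$. Averaging over $T$ and using convexity proves (b). □

## 4 Subspace Approximation

**The intuition behind the algorithm and the analysis.** By Lemma 2.3, a few sample points $e_1,\dots,e_j$ have nearest points in $C^*$ that generate most of the vectors $x^*$ with bounded coefficients. We therefore search for a basis of the form $e_l+h_l$, with small corrections $h_l$.

The vectors $e_l$ can be very long or nearly dependent, so a fixed grid of coefficients is not accurate enough. We instead use a grid for a norm on $\mathbb{R}^j$ that depends on $e$. Only a bounded number of its points are plausible coefficients for any given $x$.

**4.1 The algorithm.** Let $\Lambda=24j^2$ and $\eta=\epsilon/(100j)$. For $e\in X^j$, define the norm

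$$|u|_e=\|eu\|+j\Lambda\|u\|_\infty.$$

Ellipsoidal rounding [14] gives a Euclidean norm $|\cdot|$ with $|u|\le|u|_e\le2j^2|u|$. Let $G_e$ be a cubic lattice of side $\eta/(2j^3)$ for $|\cdot|$. Every point of $\mathbb{R}^j$ is within $|\cdot|_e$-distance $\eta$ of $G_e$. The *candidate pairs* of a point $x$ are

$$Z_e(x)=\{(u,x-eu):u\in G_e\cap[-2,2]^j,\ \|x-eu\|\le3j\Lambda\}\cup\{(0,0)\}.$$

Let $u_0$ minimize $\|x-eu\|$ on $[-2,2]^j$. Every $u$ in the first set satisfies $|u-u_0|\le|u-u_0|_e\le10j\Lambda$. Hence we can list $Z_e(x)$ by examining $(2j/\epsilon)^{O(j)}$ lattice points.

> **FITSUBSPACE** $(P,j,\epsilon,s)$
>
> 1. Compute $\mu$ and $R$ by Theorem 2.1. Divide $P$ and the support of $\mu$ by $R$.
> 2. Draw a sample $S$ of $\lceil100j(\Lambda/\eta)^q\rceil$ points from $\mu$.
> 3. For each $e\in(S\cup\{0\})^j$, repeat the following $\lceil40/\epsilon\rceil$ times.
>
>    (a) Draw new independent points $x_1,\dots,x_s$ from $\mu$.
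>
>    (b) For each element of $Z_e(x_1)\times\dots\times Z_e(x_s)$, run AVERAGE to obtain $\bar h$, and record $\mathrm{Span}\{e_1+\bar h_1,\dots,e_j+\bar h_j\}$.
> 4. Return the recorded subspace of smallest cost on $P$.

THEOREM 4.1. *Let $0<\epsilon<1$ and $s\ge1$.* FITSUBSPACE *runs in time $(2j/\epsilon)^{O(js)}\mathrm{poly}(L)$. With probability at least $0.9$ it returns a $j$-subspace of cost at most*

*(a) $(1+\epsilon)\mathrm{Opt}$, if $\rho_{s+1}(X)\le\big(\epsilon/(24000j^4)\big)^q$;*

*(b) $(3+\epsilon)\mathrm{Opt}$ for every norm, if $s\ge(2j/\epsilon)^{c_qj}$, where $c_q$ depends only on $q$.*

**4.2 The proof of Theorem 4.1.** There are $(2j/\epsilon)^{O(js)}$ calls to AVERAGE, and each solves $2^s$ convex programs. Evaluating a recorded subspace takes $n$ more. This gives the running time.

Let $\kappa=1$ in case (a) and $\kappa=3$ in case (b). Since $B=120j^3$, the corresponding hypothesis of Theorem 3.1 holds, provided $c_q$ is large enough. Assume that Step 1 succeeds. After scaling, $1/(6j)\le\mathrm{Opt}\le1$, and $\|x-x^*\|\le\Lambda$ on the support of $\mu$.

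Apply Lemma 2.3 to $v=x^*$. With probability at least $0.99$, it gives a tuple $e\in(S\cup\{0\})^j$ and a set $\mathcal{B}$ with $\mu(\mathcal{B})\le(\eta/\Lambda)^q$ that have the following property. With $h_l^*=e_l^*-e_l$, every $x\notin\mathcal{B}$ in the support satisfies

$$x^*=(e+h^*)u\quad\text{for some }u\in[-1,1]^j.$$

Fix this $e$, and note that $h^*\in\mathcal{H}$.

We now assign one candidate pair to each $x$. For $x\in\mathcal{B}$ take $(0,0)$. Otherwise choose $u'\in G_e$ with $|u-u'|_e\le\eta$. Then

$$\|u'\|_\infty\le2,\qquad\|x-eu'\|\le\Lambda+j\Lambda+\eta\le3j\Lambda.$$

So $(u',x-eu')$ belongs to $Z_e(x)$, and we assign it to $x$. This turns $\mu$ into a distribution on pairs of the kind considered in Section 3.

For $x\notin\mathcal{B}$, the residual of $h$ on the assigned pair is $\|x-(e+h)u'\|$. Since $\|(e+h^*)(u-u')\|\le|u-u'|_e\le\eta$, we get

$$\mathrm{err}(h^*)\le\mathrm{Opt}+\eta.$$

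For any $h\in\mathcal{H}$, this residual is at least the distance from $x$ to $C_h=\mathrm{Span}\{e_l+h_l:l\in[j]\}$. By (2.1),

$$(1-\eta)\,\mathrm{cost}(P,C_h)\le\mathrm{err}(h).$$

In each repetition, Step 3(b) tries the pairs assigned to $x_1,\dots,x_s$. For that choice, Theorem 3.1 gives

$$\mathbf{E}\,\mathrm{cost}(P,C_{\bar h})\le\frac{\kappa(\mathrm{Opt}+\eta)+\eta}{1-\eta}\le(\kappa+\epsilon/2)\mathrm{Opt}.$$

By Markov's inequality, the cost is at most $(\kappa+\epsilon)\mathrm{Opt}$ with probability at least $\epsilon/8$. All repetitions fail with probability less than $0.01$. The total failure probability is at most $0.04$. □

## 5 The Factor Three Is Optimal

In this section all distances are $\ell_\infty$-distances, and the input points are the rows of a matrix.

THEOREM 5.1. *Let $0<\epsilon<1$ and let $c\ge1$ be an integer. For every sufficiently large constant $j$, it is NP-hard to distinguish the following cases for a matrix $A$ with entries in $\{\pm1,\pm3\}$.*

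- *Yes: some $j$-subspace is within distance $1+\epsilon$ of at least a fraction $1-\epsilon$ of the rows.*
- *No: every $j^c$-subspace is at distance more than $3-\epsilon$ from at least a fraction $1-\epsilon$ of the rows.*

Every row has norm at most $3$. So the ratio between the costs in the two cases is at least

$$(3-\epsilon)\Big(\frac{1-\epsilon}{(1+\epsilon)^q+3^q\epsilon}\Big)^{1/q},$$

which tends to $3$ as $\epsilon\to0$.

COROLLARY 5.1. *Fix $1\le q<\infty$, $\epsilon>0$ and an integer $c\ge1$. For every sufficiently large constant $j$, it is NP-hard to find a $j^c$-subspace whose cost under $\ell_\infty$-distances is at most $3-\epsilon$ times that of the best $j$-subspace.*

We reduce from the following known consequence of the 2-to-2 Games Theorem and the reduction of Dinur, Mossel and Regev.

THEOREM 5.2. ([10, 11, 15]) *For every $\zeta>0$, it is NP-hard to distinguish the following cases for a graph $(V,E)$.*

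- *Yes: the graph becomes $4$-colorable after deleting at most $\zeta|V|$ vertices.*
- *No: every independent set has at most $\zeta|V|$ vertices.*

**5.1 The reduction.** Put $\theta=\epsilon/4$ and $m=2c+1$. Let $K=K(\theta,m)$ be the constant of Lemma 5.1 below, and let $D$ be the largest power of two with $KD^2\le j$. Set

$$M=\lceil50/\epsilon\rceil^{j^cD^m},\qquad\zeta=\frac{\epsilon}{2mD^2M}.$$

None of these parameters depends on the graph.

Let $H$ be a $D\times D$ Hadamard matrix. For $a,b\in[D]^m$, let

$$\sigma(a,b)=\prod_{t=1}^mH(a_t,b_t).$$

This is a Hadamard matrix of order $D^m$.

Let $\Omega$ be the set of tuples $x=(x^1,\dots,x^m)$ in which each $x^t$ is a $D\times D$ array of vertices. Write $x'\sim_{a,b}x$ if, for every $t$, the arrays $x'^t$ and $x^t$ agree outside position $(a_t,b_t)$ and hold adjacent vertices at that position. The rows and the columns of $A$ are both indexed by $\Omega\times[D]^m$, and

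$$A\big((x',a),(x,b)\big)=\begin{cases}3\sigma(a,b)&\text{if }x'\sim_{a,b}x,\\ \sigma(a,b)&\text{otherwise.}\end{cases}$$

We call the entries of the first kind *spikes*. The matrix has order $|V|^{mD^2}D^m$, so the reduction takes polynomial time.

**5.2 Overview of the proof.** In the Yes case we need a low-rank matrix that is close to $2\sigma$ on the spikes and close to $0$ or $2\sigma$ elsewhere. We replace each vertex by its color. Two arrays that form a spike then differ in exactly one position, and two equality tests reveal the sign of $H$ there. The resulting matrix can be approximated in rank $O(D^2)$.

In the No case, we group rows whose approximations are nearly equal. Since independent sets are small, a typical row shares its group with neighbors in all directions. The sign constraints on these neighbors transfer to the row itself. Together they reproduce $\sigma$, which needs rank proportional to $D^m$.

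**5.3 The Yes case.** Let $y',y\in\{0,\dots,4\}^{D\times D}$ and $\alpha,\beta\in[D]$. Let $r$ be the number of rows other than $\alpha$ in which $y'$ and $y$ differ. Let $r'$ be the number of columns other than $\beta$ in which they differ. Let $I_+$ be $1$ if the arrays agree at all positions where $H=+1$, and $0$ otherwise. Define $I_-$ in the same way for the positions where $H=-1$. Put

$$g\big((y',\alpha),(y,\beta)\big)=\theta^{r+r'}(I_--I_+).$$

If $r=r'=0$, the arrays can differ only at $(\alpha,\beta)$. Consequently,

$$\begin{aligned}
g&=0&&\text{if }y'=y,\\
g&=H(\alpha,\beta)&&\text{if the arrays differ exactly at }(\alpha,\beta),\\
|g|&\le\theta&&\text{in all other cases.}
\end{aligned}\tag{5.1}$$

The next proof uses the factorization norm $\gamma_2$ and its standard relation to approximate rank; see [16, 1].

LEMMA 5.1. *There is a constant $K=K(\theta,m)$ such that, for every power of two $D$, the tensor power $g^{\otimes m}$ is within entrywise distance $\theta$ of a matrix of rank at most $KD^2$.*

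*Proof.* Write $\gamma_2(F)\le w$ if $F(i,k)=\langle v_i,v'_k\rangle$ for vectors of Euclidean length at most $\sqrt w$. Concatenating vectors shows that these bounds add under sums. Tensoring vectors shows that they multiply under entrywise and tensor products. A matrix of the form $\mathbf{1}[\phi(i)=\psi(k)]$ has $\gamma_2\le1$. In particular, $\gamma_2(I_--I_+)\le2$.

For $i\in[D]$, let $\psi_i(y,\beta)$ be row $i$ of $y$. Let $\phi_i(y',\alpha)$ be row $i$ of $y'$ if $i\ne\alpha$, and a special symbol equal to no row if $i=\alpha$. Then

$$\theta^{r+1}=\prod_{i=1}^D\big(\theta+(1-\theta)\mathbf{1}[\phi_i(y',\alpha)=\psi_i(y,\beta)]\big).$$

Each factor has $\gamma_2\le1$, so $\gamma_2(\theta^r)\le1/\theta$. The same argument applies to columns, with column $\beta$ of $y$ replaced by the special symbol. It gives $\gamma_2(\theta^{r'})\le1/\theta$. Thus $\gamma_2(g^{\otimes m})\le w:=(2/\theta^2)^m$.

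The matrix $g^{\otimes m}$ has order $N=(5^{D^2}D)^m$. By the Johnson–Lindenstrauss lemma, its factorization can be mapped to dimension $O(w^2\theta^{-2}\log N)$ while changing each inner product by at most $\theta$. Finally, $\log N=O(mD^2)$. □

PROPOSITION 5.1. *A Yes graph gives a Yes matrix.*

*Proof.* Give the deleted vertices color $0$, and properly color the others with $1,\dots,4$. Every edge with an undeleted endpoint then has two different colors. Define a matrix $G$, indexed like $A$, by replacing all vertices by their colors and evaluating $g^{\otimes m}$. By Lemma 5.1, it is within entrywise distance $\theta$ of a matrix $\widetilde G$ of rank at most $j$.

By (5.1), each entry of $G$ either equals $\sigma(a,b)$ or has absolute value at most $\theta$. Hence $|A-2G|\le1+2\theta$ at every entry that is not a spike.

Now consider a row $(x',a)$ in which no vertex is deleted. At a spike in this row, the $t$th color arrays differ exactly at $(a_t,b_t)$, for every $t$. So $G=\sigma(a,b)$ there, and $|A-2G|=1$.

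Such a row is therefore within distance $1+4\theta=1+\epsilon$ of the row space of $\widetilde G$. The remaining rows form a fraction at most $mD^2\zeta\le\epsilon$. □

**5.4 The No case.** We first record what the absence of large independent sets implies for $\Omega$.

LEMMA 5.2. *Suppose that the graph is a No graph and that $\Omega$ is divided into at most $M$ classes. Then all but a fraction $\epsilon/2$ of the tuples $x$ have the following property: for all $a,b\in[D]^m$, the class of $x$ contains some $x'\sim_{a,b}x$.*

*Proof.* Let $\Omega_{m+1}=\Omega$. For $t=m,\dots,1$, define $\Omega_t\subseteq\Omega_{t+1}$ as follows. A tuple $x$ is kept if, for each of the $D^2$ positions of $x^t$, the vertex there can be replaced by a neighbor so that the new tuple lies in $\Omega_{t+1}$ and in the class of $x$.

Fix a position of the $t$th array, a class, and the vertices at all other positions of the tuple. Consider the tuples of $\Omega_{t+1}$ with these data that fail the test at this position. Their vertices at this position form an independent set, since two adjacent ones would make each other pass. So there are at most $\zeta|V|$ of them. Summing over the fixed data gives

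$$|\Omega_{t+1}\setminus\Omega_t|\le D^2M\zeta|\Omega|.$$

Hence $|\Omega\setminus\Omega_1|\le(\epsilon/2)|\Omega|$.

Given $x\in\Omega_1$ and $a,b$, change position $(a_1,b_1)$ of the first array so as to stay in the class and in $\Omega_2$. Then change position $(a_2,b_2)$ of the second array, and continue. After $m$ steps we reach the required $x'$. □

PROPOSITION 5.2. *If $j$ is sufficiently large, a No graph gives a No matrix.*

*Proof.* Let $C$ be a $j^c$-subspace. Call a row $(x,a)$ *good* if its distance to $C$ is at most $3-\epsilon$. For a good row, let $Q_{x,a}\in C$ be a nearest point. Then $\|Q_{x,a}\|_\infty\le6$.

By the usual volume bound, the ball of radius $6$ in $C$ can be divided into at most $(49/\epsilon)^{j^c}$ cells of diameter at most $\epsilon/2$. Classify $x\in\Omega$ by recording, for every $a$, either the cell of $Q_{x,a}$ or the fact that $(x,a)$ is not good. There are at most $M$ classes.

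Fix a tuple $x$ with the property in Lemma 5.2. Let $J$ be the set of $a$ for which $(x,a)$ is good. For $a\in J$ and any $b$, choose $x'\sim_{a,b}x$ in the class of $x$. The row $(x',a)$ is good, and it has a spike in column $(x,b)$. Thus $\sigma(a,b)Q_{x',a}(x,b)\ge\epsilon$. Since $Q_{x,a}$ and $Q_{x',a}$ share a cell,

$$\sigma(a,b)\,Q_{x,a}(x,b)\ge\epsilon/2.$$

Let $F$ be the $J\times[D]^m$ matrix with entries $Q_{x,a}(x,b)$. Its rank is at most $j^c$, and its entries have absolute value at most $6$. Its trace norm is therefore at most $\sqrt{j^c}\cdot6\sqrt{|J|D^m}$. The corresponding submatrix of $\sigma$ has spectral norm at most $D^{m/2}$. Hence

$$\frac\epsilon2|J|D^m\le\sum_{a\in J}\sum_b\sigma(a,b)F(a,b)\le6D^m\sqrt{j^c|J|},$$

which gives $|J|\le144j^c/\epsilon^2$.

By the choice of $D$ we have $j<4KD^2$, and $m=2c+1$. So the fraction of good rows is at most

$$\frac\epsilon2+\frac{144j^c}{\epsilon^2D^m}\le\frac\epsilon2+\frac{144(4K)^c}{\epsilon^2D}.$$

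This is at most $\epsilon$ once $j$, and hence $D$, is large enough. □

Propositions 5.1 and 5.2 prove Theorem 5.1.

## 6 A Dichotomy for Norms

Let $Y$ be a real Banach space. Let $\mathcal{N}(Y)$ be the family of finite-dimensional normed spaces that are *finitely representable* in $Y$. These are the spaces that embed linearly into $Y$ with distortion arbitrarily close to $1$.

For $y_1,\dots,y_s\in Y$, write $\mathcal{R}(y)=(\mathbf{E}\|\sum_i\xi_iy_i\|^2)^{1/2}$. The space has *nontrivial type* if there are $t>1$ and $K_Y$ such that $\mathcal{R}(y)\le K_Y(\sum_i\|y_i\|^t)^{1/t}$ for all finite sequences. It has *finite cotype* if there are $r<\infty$ and $K_Y$ such that $(\sum_i\|y_i\|^r)^{1/r}\le K_Y\mathcal{R}(y)$ for all finite sequences.

We use three classical results; see [19] for a survey.

1. If $Y$ has nontrivial type, then so does its dual.
2. (Pisier [20]) If $\dim X=d$ and $W$ maps $\{\pm1\}^s$ into the unit ball of $X$, then the vectors $y_i=\mathbf{E}[\xi_iW(\xi)]$ satisfy $\mathcal{R}(y)=O(\log(2d))$.
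3. (Maurey and Pisier [18]) If $Y$ does not have finite cotype, then $\ell_\infty^d\in\mathcal{N}(Y)$ for every $d$.

THEOREM 6.1. *Fix $Y$ and $1\le q<\infty$, and consider subspace approximation with a norm from $\mathcal{N}(Y)$. The polynomials below may depend on $Y$ and $q$.*

*(a) If $Y$ has nontrivial type, there is a randomized $(1+\epsilon)$-approximation in time $2^{\mathrm{poly}(j/\epsilon)}\mathrm{poly}(L)$.*

*(b) If $Y$ has finite cotype, there is a randomized $(1+\epsilon)$-approximation in time $2^{\mathrm{poly}(j\log(2d)/\epsilon)}\mathrm{poly}(L)$.*

*(c) If $Y$ does not have finite cotype, there is a randomized polynomial time $(3+\epsilon)$-approximation for fixed $j$ and $\epsilon$. For every $\epsilon>0$, a $(3-\epsilon)$-approximation is NP-hard for all sufficiently large constants $j$.*

*Proof.* **(a)** Let $X\in\mathcal{N}(Y)$. Extending functionals by Hahn–Banach and letting the distortion tend to $1$ gives $\rho_s(X)\le\rho_s(Y)$. The dual of $Y$ has some type $t>1$, so $\rho_s(Y)=O(s^{1/t-1})$. Theorem 4.1(a) applies with $s=\mathrm{poly}(j/\epsilon)$.

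**(b)** The space $X$ inherits the cotype inequality of $Y$. Fix $\varphi_1,\dots,\varphi_s$ in its dual unit ball. Let $W(\xi)$ be a unit vector at which $\sum_i\xi_i\varphi_i$ attains its norm, and put $y_i=\mathbf{E}[\xi_iW(\xi)]$. Then

$$\mathbf{E}\Big\|\sum_i\xi_i\varphi_i\Big\|_*=\sum_i\varphi_i(y_i)\le s^{1-1/r}\Big(\sum_i\|y_i\|^r\Big)^{1/r}=O\big(s^{1-1/r}\log(2d)\big).$$

So $\rho_s(X)=O(s^{-1/r}\log(2d))$, and Theorem 4.1(a) applies with $s=\mathrm{poly}(j\log(2d)/\epsilon)$.

**(c)** The algorithm is given by Theorem 4.1(b). The lower bound follows from Corollary 5.1 and the Maurey–Pisier theorem. □

For $1<p<\infty$, the spaces $\ell_p$ and the Schatten $p$-classes have nontrivial type [19, 24], so part (a) applies to them.

For $\ell_1^d$ and for the trace norm on matrices with $d\ge2$ entries, the dual has type $2$ with constant $O(\sqrt{\log d})$ [24]. Hence $\rho_s(X)=O(\sqrt{\log(d)/s})$. Theorem 4.1(a) then gives a $(1+\epsilon)$-approximation in time $d^{\mathrm{poly}(j/\epsilon)}\mathrm{poly}(L)$.
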